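# Correlated Rounding under Totally Unimodular Constraints and Matroid Intersection

Claude

*Autonomous unpublished manuscript*

**Abstract**

In correlated dependent rounding, a single random map rounds all points of a polytope, preserves their marginals exactly, and should treat nearby points alike. Chen et al. posed this problem for general polytopes and solved it for uniform matroids. We determine the worst-case loss in distances (the *stretch*), up to polylogarithmic factors, for two classical families of integral polytopes.

1. For every totally unimodular matrix $A$ with $k$ columns, we round all of $[0,1]^k$ so that each entry of $Ax$ moves to its floor or ceiling. Two points $x,y$ receive the *same* output except with probability $O(\log^6k)(\|x-y\|_1+\|Ax-Ay\|_1)$. The worst-case stretch is $\tilde\Theta(k)$ for totally unimodular equations, and $\tilde\Theta(k\Delta)$ for inequalities with at most $\Delta$ nonzeros per column ($5\le\Delta\le k$).
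2. For the common bases of two matroids on $k$ elements, the worst-case stretch is $\tilde\Theta(k^2)$.

Both algorithms run in expected polynomial time.

**Keywords and phrases** dependent rounding, correlated sampling, total unimodularity, regular matroids, matroid intersection

## 1 Introduction

Dependent rounding turns a point $x$ of an integral polytope into a random vertex with expectation $x$. Chen, Di Castro, Karnin, Lewin-Eytan, Naor and Schwartz [5] asked how to do this for many points at once, possibly from different polytopes, while approximately preserving their distances. Their motivation was multi-label classification, where similar objects should receive similar feasible sets of labels.

A *correlated rounding* is a random map $R$ from fractional points to feasible points of $\{0,1\}^k$ such that $\mathbb E[R(x)]=x$. It has *stretch* $\alpha$ and *disagreement* $\lambda$ if, for all $x,y$,

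$$\mathbb E\|R(x)-R(y)\|_1\le\alpha\|x-y\|_1,\qquad \Pr[R(x)\ne R(y)]\le\lambda\|x-y\|_1 .$$

Disagreement $\lambda$ implies stretch $k\lambda$. The map is drawn without seeing the points, so the guarantees do not depend on how many there are.

Without constraints, one shared threshold per coordinate gives disagreement 1, which is optimal. With constraints, changing one coordinate can force many others to change, and the question is how often this must happen. Our main result shows that totally unimodular (TU) equations cost only a polylogarithmic factor. Throughout, $k\ge2$.

▶ **Theorem 1.** *Let $A$ be a TU matrix with $k$ columns. There is a random map $R:[0,1]^k\to\{0,1\}^k$, computable in expected polynomial time, such that for all $x,y$:*

1. $\lfloor Ax\rfloor\le AR(x)\le\lceil Ax\rceil$;
2. $\mathbb E[R(x)]=x$;
3. $\Pr[R(x)\ne R(y)]\le O(\log^6k)\,(\|x-y\|_1+\|Ax-Ay\|_1)$.

One map serves all polytopes $\{x\in[0,1]^k:Ax\le b\}$ with $b$ integral. Thus, as in [5], each point may have its own capacities. The degree-preserving rounding of Gandhi et al. [9] is the case where $A$ is the incidence matrix of a bipartite graph.

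On a polytope $\{x\in[0,1]^k:Ax=b\}$ the last term in property 3 vanishes. The law of $R(x)$ is then a convex decomposition of $x$ into vertices whose coefficients are $O(\log^6k)$-Lipschitz from $\ell_1$ to $\ell_1$.

▶ **Theorem 2.** *The common base polytope of two rank-$r$ matroids on $k$ elements has a correlated rounding with disagreement $O(k+r\log^2k)$ and stretch $O(rk+r^2\log^2k)$. Given independence oracles, it is computable in expected polynomial time.*

One family of examples shows that both theorems are nearly tight.

▶ **Theorem 3.** *Let $n\ge2$ be even, $\ell\ge1$ and $k=2n+4\ell+1$. There are $x,y\in[0,1]^k$ with $\|x-y\|_1=2/n$, two matroids whose common base polytope contains $x$ and $y$, and a TU matrix with at most $2n+1$ nonzeros per column, with the following property. In the setting of either Theorem 1 or Theorem 2, any feasible marginal-preserving roundings of $x$ and $y$ are at distance at least $2\ell$ with probability one.*

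The worst-case values are therefore as follows, where $\tilde\Theta$ hides factors polylogarithmic in $k$.

| Constraints | Disagreement | Stretch |
|---|---|---|
| TU equations | $\tilde\Theta(1)$ | $\tilde\Theta(k)$ |
| TU inequalities, at most $\Delta$ nonzeros per column, $5\le\Delta\le k$ | $\tilde\Theta(\Delta)$ | $\tilde\Theta(k\Delta)$ |
| Common bases of two matroids | $\tilde\Theta(k)$ | $\tilde\Theta(k^2)$ |

We next describe the method. The algorithm of [5] works because each rounding step involves only two coordinates. Under general TU constraints a step may move along a long circuit, and a small discrepancy between two runs can spread at every step.

We instead maintain an integral point $z$ and move it randomly, with drift proportional to $x-z$. Its expectation approaches $x$ exponentially fast, and aiming slightly beyond $x$ removes the remaining bias exactly. What is needed is a random integral step whose outcome rarely changes when $x$ changes.

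For circulations and for matroid intersection we obtain such steps by splicing random walks. For potential differences in a graph we use a hierarchical cut decomposition. Seymour's theorem builds all TU systems from these two graph cases and one small exception. The difficulty in combining them is that a sparse perturbation may pass through linearly many pieces of the decomposition. We show that a long passage of this kind follows a single parallel class. We drop the corresponding constraint, prove that it is then violated by at most 3, and restore it in one step.

We close with related work. For uniform matroids, the $O(\log k)$ stretch of [5] was improved by Naor et al. [13] to the logarithm of the rank. Anari, Haqi and Ma [1] obtained constant stretch under a covariance conjecture, which Cesari and Colomboni [4] proved. For that special case these stretch bounds are stronger than ours. Nerem et al. [14] give a Lipschitz Birkhoff decomposition, without an explicit constant. Combinatorial Bernoulli factories [15, 17] sample vertices with exact marginals from coin flips, and so yield correlated roundings through shared thresholds. The flip bound of [17] for perfect matchings is a large polynomial.

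Several of our ingredients have earlier sources. Eliminating vertices in random order comes from Laplacian solvers [6, 12], and Goel, Kapralov and Khanna [10] used alternating random walks to find matchings. Rounding potentials by a common threshold is classical; see [2]. We also use Räcke's decomposition [11, 18], Seymour's theorem [7, 21] and heavy paths [22].

## 2 Preliminaries

All runs read a common table of independent random reals, whose entries can be drawn when first needed. Inputs are rational, operations on random reals have unit cost, and "polynomial" means polynomial in $k$ and the input length.

Coins are tossed with shared thresholds. To sample from an explicit distribution $p$, we output the $i$ minimizing $X_i/p_i$, where the $X_i$ are shared exponential variables. Runs on $p$ and $p'$ then differ with probability at most $\|p-p'\|_1$ [3].

▶ **Observation 4.** *Suppose two runs repeat a trial, with shared randomness, until it succeeds. If a trial succeeds in the first run with probability $\pi>0$, and differs between the runs with probability $\delta$, then the results differ with probability at most $\delta/\pi$.*

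Indeed, the first run makes $1/\pi$ trials in expectation.

A subspace $L\subseteq\mathbb R^E$ is *regular* if every nonzero vector of minimal support is a multiple of a $\{0,\pm1\}$-vector. These $\{0,\pm1\}$-vectors are its *circuits*. An element is a *loop* if it alone supports a circuit, and two elements are *parallel* if together they support one. We say that $g$ *conforms* to $f$ if $g_ef_e>0$ whenever $g_e\ne0$. The following facts are standard [16, 19].

- Regular spaces are exactly the kernels of TU matrices. Regularity is preserved by *deleting* a coordinate (forcing it to be zero) and by *forgetting* one (projecting).
- The supports of the circuits form a binary matroid, which determines $L$ up to signs of coordinates.
- Every $f\in L$ is a nonnegative combination of circuits conforming to $f$. The coefficients can be taken integral if $f$ is integral.
- Every $f\in L$ can be rounded in polynomial time to a random integral vector of $L$ between $\lfloor f\rfloor$ and $\lceil f\rceil$, with mean $f$. We call any fixed such procedure *plain rounding*.

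▶ **Definition 5.** A *$\lambda$-generator* for $L$ is an expected polynomial-time random map $G$, with a polynomially bounded *rate* $\Lambda\ge1$. On input $f\in L$ with $\|f\|_\infty\le1$, it returns a $\{0,\pm1\}$-vector of $L$ conforming to $f$, and

$$\Lambda\,\mathbb E[G(f)]=f,\qquad\Lambda\Pr[G(f)\ne G(f')]\le\lambda\|f-f'\|_1.$$

We use four simple modifications freely.

- Scaling the input allows polynomially bounded $\|f\|_\infty$, with a larger rate and the same $\lambda$.
- Returning $0$ with a fixed probability raises the rate and keeps $\lambda$.
- Outputs may be arbitrary conforming vectors of $L$ with entries bounded by a constant $K$. Dividing by $K$ and applying plain rounding multiplies $\Lambda$ and $\lambda$ by $K$.
- A generator remains a generator after coordinates are deleted.

## 3 From Small Steps to Exact Rounding

We treat two settings together. Each has a polytope $X$, whose integral points are called *states*, and a set $\mathcal S$ of affine functions that are integral on states.

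- **(TU)** $X=L\cap[-k,k]^E$ for a regular space $L$ with $|E|=O(k^2)$. The set $\mathcal S$ consists of the functions $z\mapsto j\pm z_e$, for integers $|j|\le k$.
- **(MI)** $X$ is the common base polytope of matroids with rank functions $r_1,r_2$. The set $\mathcal S$ consists of the functions $z\mapsto r_i(S)-z(S)$.

In both settings $|s|\le2k$ on $X$, and $X$ is cut out of its affine hull by some of the inequalities $s\ge0$. Moreover, if $s\in\mathcal S$ is negative somewhere on $X$, then $-s\in\mathcal S$.

A *$\lambda$-drift* takes a target $x\in X$ and a state $z$, and returns a state $z'$ in expected polynomial time. For some fixed $\eta\le1/2$ with $1/\eta$ polynomially bounded, it satisfies:

- **(D1)** $\mathbb E[z']=z+\eta(x-z)$.
- **(D2)** If $s\in\mathcal S$ and $s(x)\ge0$, then $s(z)\ge0$ implies $s(z')\ge0$, and $s(z)<0$ implies $s(z')\le0$.
- **(D3)** From the same $z$, targets $x$ and $y$ give different states with probability at most $\eta\lambda\|x-y\|_1$.

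Let $N=|\mathcal S|$ in (TU) and $N=k+1$ in (MI). Put $\tau_0=1/(6N)$, and let $T$ be minimal with $\gamma:=(1-\eta)^T\le\tau_0/(4k)$. Then $\eta T=O(\log k)$. Fix a state $z_0$ and define

$$\sigma(x,z)=\min\{s(x):s\in\mathcal S,\ s(z)\ge1\},$$

with $\min\emptyset=\infty$.

**Algorithm 1** Round$(x)$

1. Take $T$ drift steps from $z_0$ with target $x$, reaching $z$.
2. Draw $\tau\sim Unif[\tau_0,2\tau_0]$. If $\sigma(x,z)\le\tau$, return to step 1 with fresh randomness.
3. Set $x'=(x-\gamma z)/(1-\gamma)$.
4. Take $T$ drift steps from $z$ with target $x'$, and output the result.

▶ **Lemma 6.** *Algorithm 1 runs in expected polynomial time. Its output has mean $x$ and satisfies $s\ge0$ for every $s\in\mathcal S$ with $s(x)\ge0$. Its disagreement is $O(\lambda\log k+1)$ in (TU) and $O(\lambda\log k+k)$ in (MI).*

**Proof.** Suppose $z$ passes the test, and let $s(x)\ge0$. Then $s(z)\ge0$, since otherwise $-s$ would witness $\sigma(x,z)\le0$. Also $s(x')\ge0$, because either $s(z)=0$ or $s(x)>\tau_0\ge\gamma s(z)$. Hence $x'\in X$, and (D2) maintains $s\ge0$ in step 4. By (D1), the conditional mean of the output is $(1-\gamma)x'+\gamma z=x$.

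Next we show that the state $z$ reached in step 1 satisfies

$$\Pr[s(z)\ge1]\le3\tau_0\qquad\text{whenever }s(x)\le2\tau_0.\tag{1}$$

If $s(x)\ge0$, then (D1) and (D2) shrink the expected negative part of $s$ by a factor $1-\eta$ in each step. Thus $\mathbb E[s(z)^-]\le2k\gamma$. Since $\mathbb E[s(z)]\le s(x)+2k\gamma$, we get $\mathbb E[s(z)^+]\le3\tau_0$. If $s(x)<0$, the bound on the negative part of $-s$ gives $\mathbb E[s(z)^+]\le2k\gamma$. This proves (1).

Consequently the test fails with probability at most $3N\tau_0=1/2$. In (TU) this is a union bound. In (MI), choose a linear basis among the functions with $s(x)\le2\tau_0$. It has at most $k+1$ members, each nonnegative at $z$. If they all vanish at $z$, the test passes.

The test is efficient also in (MI). A base $z$ has $z(S)<r_i(S)$ exactly when $z-b+e$ is a base of the $i$-th matroid for some $b\in z\setminus S$ and $e\in S\setminus z$. So $\sigma$ is found by $O(k^2)$ submodular minimizations.

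Now compare runs on $x$ and $y$. In one execution of step 1 they separate with probability at most $\eta T\lambda\|x-y\|_1$. Suppose they reach the same $z$.

In (MI), $|\sigma(x,z)-\sigma(y,z)|\le\|x-y\|_1$ unless both values are infinite. So the tests differ with probability at most $6(k+1)\|x-y\|_1$.

In (TU), the tests differ only if some $s$ has $s(z)\ge1$ and $\tau$ lies between $s(x)$ and $s(y)$. Let $l_s$ be the length of the part of $[\tau_0,2\tau_0]$ between these two values. Applying (1) to the run with the smaller value bounds the probability of this event by $3\tau_0\cdot l_s/\tau_0$. For a fixed coordinate $e$ and sign, the lengths $l_s$ sum over $j$ to at most $|x_e-y_e|$. The total is therefore at most $6\|x-y\|_1$.

The expected number of iterations is at most 2. Finally, if both runs accept the same $z$, then $\|x'-y'\|_1\le2\|x-y\|_1$. Step 4 thus contributes at most $2\eta T\lambda\|x-y\|_1$. ◀

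## 4 Splicing Random Walks

The following building block is used for both upper bounds. Fix a loopless digraph on $n$ vertices. For all distinct vertices $a,b$, suppose we have a bounded set of vectors, called *$(a,b)$-objects*. Every arc $e$ from $a$ to $b$ carries an $(a,b)$-object $o_e$.

Suppose also that a polynomial-time randomized rule turns an $(a,v)$-object $g$ and a $(v,b)$-object $g'$ into two bounded vectors, with

$$\mathbb E[\operatorname{join}(g,g')+\operatorname{rest}(g,g')]=g+g'.$$

The join must be an $(a,b)$-object if $a\ne b$, and $0$ if $a=b$.

The input is a nonnegative circulation $\varphi$ in which the flow $d(v)$ through each vertex is at most a fixed number $D$. A *forward walk* leaves $w$ along arc $e$ with probability $\varphi_e/d(w)$. A *backward walk* uses the entering arcs in the same way. Each component of the support of $\varphi$ is strongly connected, so both walks return to their start almost surely.

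A *$U$-excursion* is a nonempty walk whose ends lie in $U$ and whose interior vertices do not. Given an order $v_1,\dots,v_n$, let $U_j=\{v_1,\dots,v_j\}$. We define the *reduction* of a $U_j$-excursion $\omega$ recursively. If $\omega$ is an arc $e$, then $\operatorname{red}(\omega)=o_e$. Otherwise let $v$ be the interior vertex of smallest index. Let $\omega'$ be the part of $\omega$ before its first visit to $v$, and $\omega''$ the part after its last. Set

$$\operatorname{red}(\omega)=\operatorname{join}(\operatorname{red}(\omega'),\operatorname{red}(\omega'')).$$

In particular, closed excursions reduce to $0$.

**Algorithm 2** Splice$(\varphi)$

1. Draw a uniform order of the vertices and a uniform $j\in\{1,\dots,n\}$. Let $v=v_j$.
2. With probability $1-d(v)/D$, output $0$.
3. Draw a forward $U_j$-excursion $\omega''$ from $v$. If it is closed, output $0$.
4. Draw backward $U_j$-excursions from $v$ until one is not closed. Call it $\omega'$, read in the forward direction.
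5. Output $\operatorname{rest}(\operatorname{red}(\omega'),\operatorname{red}(\omega''))$.

▶ **Lemma 7.** *The output has mean $\frac1{nD}\sum_e\varphi_eo_e$, and the walks take at most $2H_n$ steps in expectation, where $H_n=\sum_{j\le n}1/j$. Runs on $\varphi$ and $\varphi'$ differ with probability at most $\frac{1+4H_n}{nD}\|\varphi-\varphi'\|_1$.*

**Proof.** Give a walk $\omega$ in the support of $\varphi$ the weight $\mu(\omega)=\prod\varphi_e/\prod d(w)$. The products run over its arcs and its interior vertices, with multiplicity. A forward excursion from $v$ equals $\omega$ with probability $\mu(\omega)/d(v)$, and likewise for a backward one.

Fix the order, and let $Y_j=\sum\mu(\omega)\,\mathbb E[\operatorname{red}(\omega)]$, summed over $U_j$-excursions. Then $Y_n=\sum_e\varphi_eo_e$ and $Y_1=0$.

Let $j\ge2$ and $v=v_j$. The $U_j$-excursions from $v$ to $U_{j-1}$ and those from $U_{j-1}$ to $v$ have the same total weight $\kappa$: it is $d(v)$ minus the weight of the closed excursions at $v$. If $\kappa=0$, then $Y_j=Y_{j-1}$ and the output is $0$.

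Otherwise, a $U_{j-1}$-excursion through $v$ consists of an entering excursion $\omega'$, some closed excursions, and a leaving excursion $\omega''$. Summing the geometric series over the closed ones gives the pair $(\omega',\omega'')$ weight $\mu(\omega')\mu(\omega'')/\kappa$. Hence

$$Y_j-Y_{j-1}=\sum_{\omega',\omega''}\frac{\mu(\omega')\mu(\omega'')}{\kappa}\,\mathbb E[\operatorname{rest}(\operatorname{red}(\omega'),\operatorname{red}(\omega''))].$$

The right side is $D$ times the expected output, given the order and $j$. Averaging over $j$ proves the first claim.

For every set $U$ and vertex $w$,

$$\sum_{v\in U}d(v)\,\mathbb E[\text{steps taken from }w\text{ in a forward }U\text{-excursion from }v]\le d(w).$$

For $w\in U$ this is immediate. For $w\notin U$, the left side is the total weight of the walks from $U$ to $w$ that do not revisit $U$. This equals $d(w)$ times the probability that a backward walk from $w$ reaches $U$.

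Given $U_j$, the vertex $v_j$ is uniform in it. So step 3 takes at most $H_nd(w)/(nD)$ steps from $w$ in expectation. Step 4 obeys the same bound: after step 2 it is reached with probability $\kappa/d(v)$, and it then draws $d(v)/\kappa$ excursions in expectation. Summing over $w$ bounds the number of steps.

Two runs differ in step 2 with probability at most $\|\varphi-\varphi'\|_1/(nD)$. A common step from $w$ differs with probability at most $2\sum_e|\varphi_e-\varphi'_e|/d(w)$, summed over the arcs available at $w$. Multiplying by the expected number of such steps, and summing over $w$ and both directions, proves the last claim. ◀

## 5 Polylogarithmic Disagreement for Totally Unimodular Systems

We construct an $O(\log^5k)$-generator for every regular space with polynomially many coordinates.

### 5.1 The basic spaces

A space is *graphic* if it consists of the circulations of a digraph. It is *cographic* if it consists of the vectors $\nabla h$ of potential differences along the arcs of a digraph.

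▶ **Lemma 8.** *Graphic spaces have $O(\log k)$-generators. Regular spaces with at most ten coordinates have $O(1)$-generators.*

**Proof.** Subdivide each loop of the digraph and add a reverse copy of each arc. Given $f$, put flow $f_e^+$ on $e$ and $f_e^-$ on its reverse. This changes $\ell_1$ distances by a factor of at most 2.

The objects are the signed incidence vectors of simple paths. For $a\neq b$, the join of two paths is a simple $a$–$b$ path among their arcs. The rest is their sum minus the join. Algorithm 2 then returns a circulation that conforms to $f$ and has entries bounded by 2, and Lemma 7 applies.

For a small space, its intersections with the orthants form a fan whose rays are spanned by circuits. Triangulate this fan without adding rays. This writes $f=\sum_c\beta_c(f)\,c$ conformally, where $\beta$ is continuous and piecewise linear, hence Lipschitz. Output $c$ with probability $\beta_c(f)/10$, and $0$ otherwise. There are only finitely many such spaces, so the constant is absolute. ◀

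For cographic spaces we use the following consequence of the routing theorem of Harrelson, Hildrum and Rao [11]. Write $\partial S$ for the set of edges with exactly one end in $S$.

▶ **Theorem 9** ([11]). *For a connected multigraph on $n$ vertices, one can compute in polynomial time a hierarchy of vertex clusters of depth $O(\log n)$. The root is the vertex set, the children of a cluster partition it, and the leaves are singletons. For some $q=O(\log^3n)$, every vector $b$ with $|b(C)|\le|\partial C|$ for all clusters $C$ satisfies $|b(S)|\le q|\partial S|$ for all vertex sets $S$.*

▶ **Lemma 10.** *Cographic spaces have $O(\log^4k)$-generators.*

**Proof.** We may ignore graph loops. We may also assume connectivity, by identifying one vertex from each component. Let $f=\nabla h$.

A *pattern* on a vertex set $W$ is an integer function on $W$, taken modulo additive constants. Let $\pi_W$ be the law of the pattern $(\lfloor h_v+\theta\rfloor)_{v\in W}$ for $\theta\sim Unif[0,1)$. It has at most $|W|$ outcomes, is compatible with restriction, and is unchanged when a constant is added to $h$. If $\pi'_W$ comes from $h'$ and $u=h-h'$, then

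$$\|\pi_W-\pi'_W\|_1\le2\min_{c\in\mathbb R}\sum_{v\in W}|u_v-c|=2\int\min\{|W\cap S_t|,|W\setminus S_t|\}\,dt,\tag{2}$$

where $S_t=\{v:u_v>t\}$.

For a non-leaf cluster $C$, let $F_C$ be the union of $\partial C'$ over its children $C'$. Let $W_C$ be the set of endpoints of $F_C$, and $B_C$ the set of endpoints of $\partial C$. Proceeding from the root, sample a pattern from $\pi_{W_C}$, conditioned to agree on $B_C$ with the parent's pattern. By induction, its unconditional law is $\pi_{W_C}$.

Suppose a vertex occurs in one of the sets $W_{C'}$ within the subtree of $C$, and also in one outside that subtree. Then it is an endpoint of $\partial C$. Therefore the patterns combine into one integer potential, and we output its differences. Every edge belongs to some $F_C$, so its value is an unbiased rounding of $f_e$ to its floor or ceiling. This gives rate 1.

Compare runs on $h$ and $h'$, and let $\pi,\pi'$ be their laws on $W_C$. Summing over patterns $\beta$ on $B_C$, the probability that the runs first differ at $C$ is at most

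$$\sum_\beta\min\{\pi(\beta),\pi'(\beta)\}\,\|\pi(\cdot\mid\beta)-\pi'(\cdot\mid\beta)\|_1\le2\|\pi-\pi'\|_1.$$

Since $\int|\partial S_t|\,dt=\|\nabla u\|_1$, by (2) it suffices to prove, for every set $S$ and every depth $i$, that

$$\sum_{C\text{ at depth }i}\min\{|W_C\cap S|,|W_C\setminus S|\}\le(2q+2)|\partial S|.\tag{3}$$

Place a token on each end of an edge of $F_C$ that lies in $C$. Let $m_C$ be the smaller of the numbers of these tokens inside and outside $S$. The term of $C$ in (3) is at most $2m_C+|\partial C\cap\partial S|$.

For each $C$ at depth $i$, give value $+1$ to $m_C$ of its tokens in $S$, and value $-1$ to $m_C$ of its tokens outside $S$. Let $b_v$ be the total value at $v$. A cluster of depth at most $i$ has total value zero. In a deeper cluster $C'$, every token belongs to a distinct edge of $\partial C'$. Theorem 9 now gives $\sum_Cm_C=b(S)\le q|\partial S|$, and (3) follows. ◀

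### 5.2 Gluing along a tree

A *tree of spaces* assigns a regular space $L_t\subseteq\mathbb R^{E_t}$ to each node $t$ of a tree. Only adjacent nodes share elements. Their common elements form an *interface*, of one of three kinds:

- the empty set;
- one element that is a loop in neither space;
- a *triangle*, that is, three elements on which $(1,1,1)$ is a circuit of both spaces.

Unshared elements are *proper*. A *lift* of a vector $f$ on the proper elements is a family $f_t\in L_t$ that extends $f$ and takes opposite values on the two sides of each interface. The vectors that have a lift form the *sum* of the tree.

By induction from the leaves, a lift is unique up to adding multiples of $(1,1,1)$ on triangles. The *normal lift* is the one whose median on every triangle is zero.

▶ **Lemma 11.** *A circuit of $L_t$ that conforms to a normal lift uses at most one element of each interface. The sum is regular. The normal lift of a circuit of the sum consists of one circuit at each node of a subtree, and it uses exactly the interfaces of that subtree.*

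**Proof.** If the first claim fails, a circuit $c$ has values $(1,-1,0)$ on a triangle, in some order. Adding the triangle gives a vector with values $(2,0,1)$ there. Decompose it into conforming circuits. Two of them use the first element, and one of these avoids the third. Its support is strictly contained in that of $c$, a contradiction.

Now let $f\ne0$ belong to the sum, and choose a circuit conforming to some $f_t$. Whenever a chosen circuit uses an interface element, choose a conforming circuit through that element on the other side, unless one is already chosen. By the first claim, each node is visited at most once.

The result is the normal lift of a $\{0,\pm1\}$-vector $g$ conforming to $f$. Uniqueness of normal lifts gives $g\ne0$. If $f$ has minimal support, it is therefore a multiple of $g$. ◀

We use Seymour's theorem in the form given by Dinitz and Kortsarz [7]; see also [8]. A *cycle* of a binary matroid is a disjoint union of circuits.

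▶ **Theorem 12** ([7, 21]). *For a regular matroid $M$, one can compute in polynomial time a tree of matroids, each graphic, cographic, or obtained from the ten-element matroid $R_{10}$ by deletions and parallel additions. Only adjacent matroids share elements. They share nothing, a non-loop, or a three-element circuit of both. The cycles of $M$ are the unshared parts of the families of cycles that agree on shared elements.*

This carries over to real spaces. Represent each piece by a regular space, choosing signs so that every shared three-element circuit is $(1,1,1)$. By Lemma 11 the sum is regular, and the supports of its circuits are cycles of $M$.

Conversely, take a family of cycles that agree on shared elements. After adding triangles, it uses at most one element per interface. Each of its cycles supports a $\{0,\pm1\}$-vector, and choosing the signs of these vectors from the root downward gives a lift. So the sum has matroid $M$. Hence **every regular space is such a sum, up to signs of coordinates**.

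A piece derived from $R_{10}$ has no triangles. We move each of its parallel classes to a new graphic node, attached by one element. Then all nodes are covered by Lemmas 8 and 10.

To glue generators, root a tree of spaces with $n$ nodes. Suppose each node has a random map $G_t$ such that $G_t(f)\in L_t$ is a $\{0,\pm1\}$-vector conforming to the normal lift $f_t$, with mean $f_t/\Lambda$. Split $G_t(f)$ into conforming circuits by a fixed rule. For an element $e$ of the parent interface, let $c_e$ be the circuit that uses $e$, or $0$ if there is none. By Lemma 11, the *remainder* $\rho=G_t(f)-\sum_ec_e$ conforms to $f_t$ and vanishes on the parent interface.

**Algorithm 3** Glue$(f)$

1. Choose a uniform node $t$, sample $G_t(f)$, and select its remainder $\rho$.
2. Whenever a selected vector uses an element $e$ of the interface with a child $t'$, sample $G_{t'}(f)$ until it uses $e$, and select its circuit $c_e$.
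3. Output the proper part of the sum of the selected vectors.

▶ **Lemma 13.** *The output lies in the sum of the tree, conforms to $f$, has entries bounded by 2, and has mean $f/(n\Lambda)$. At most 3 samples are drawn in expectation. Runs on $f$ and $f'$ differ with probability at most $\frac3n\sum_t\Pr[G_t(f)\ne G_t(f')]$.*

**Proof.** Interface values cancel by construction. The remainder uses at most two elements of an interface, and a circuit uses at most one. So at most two vectors are selected at each node.

We show from the root downward that the vectors selected at $t$ have expected sum $f_t/(n\Lambda)$. By the claim for the parent, an element $e$ of the parent interface is requested $|f_t(e)|/(n\Lambda)$ times in expectation. A sample uses $e$ with probability $|f_t(e)|/\Lambda$. These requests therefore contribute $\mathbb E[c_e]/n$. Step 1 contributes $\mathbb E[\rho]/n$, and the claim follows.

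The same calculation shows that the requests for $e$ draw $1/n$ samples in expectation. By Observation 4, they cause a first difference between the runs with probability at most $\Pr[G_t(f)\ne G_t(f')]/n$. At most two elements of an interface are ever requested. Adding the contribution of step 1 completes the proof. ◀

Thus $\lambda$-generators at the nodes give an $O(K\lambda)$-generator for the sum, provided that

$$\sum_t\|f_t-f'_t\|_1\le K\|f-f'\|_1.\tag{4}$$

### 5.3 Removing long chains

The factor $K$ in (4) can be linear in the size of the tree. A circuit of size two may connect two distant nodes through a chain of parallel elements. We remove such chains in two stages.

First, call two triangles at a node *parallel* if their elements are matched in parallel pairs. Consider a class of at least two tree edges under the transitive closure of this relation. By relabeling and negating whole triangles, we can make matched elements interchangeable, meaning that the difference of their unit vectors is a circuit.

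Values can then be shifted freely between the parallel triangles at a node. So the interfaces of the class impose just one condition: the total triples of their nodes must add up to a multiple of $(1,1,1)$.

Remove these tree edges, keep one private triangle of the class at each of their nodes, and delete the others. Attach all the kept triangles to a new node, called a *hub*, that imposes the same condition. A hub is graphic, being a triangle with parallel edges. The sum is unchanged. After doing this for all classes, **only hubs have parallel interface triangles, and no two hubs are adjacent**.

Second, call a path in the tree *aligned* if its interfaces contain elements $p_1,\dots,p_m$, one each, such that $p_i$ and $p_{i+1}$ are parallel in the node between them. When we form the sum of such a path, the elements of all other interfaces count as proper.

▶ **Lemma 14.** *If the nodes of an aligned path have $\lambda$-generators, then its sum has an $O(\lambda)$-generator.*

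**Proof.** Number the nodes $0,\dots,m$, with interface $i$ between nodes $i-1$ and $i$. Negate interfaces as needed to make $p_i$ and $p_{i+1}$ interchangeable. If interface $i$ is a triangle $\{p_i,q_i,r_i\}$, use the lift that vanishes on $r_i$. If it is a single element, ignore $q_i$ below.

In node $i$, delete the elements $r_i,r_{i+1}$. Merge $p_i,p_{i+1}$ into one element $p$ by adding their values. The resulting space $L'_i$ is a deletion of $L_i$, so it has a $\lambda$-generator. The sum consists of the proper parts of the families $f_i\in L'_i$ satisfying

$$f_{i-1}(q_i)+f_i(q_i)=0\ \text{ for all }i,\qquad\sum_if_i(p)=0.\tag{5}$$

*The linear map $f\mapsto(f_i)$ has $\ell_1$ operator norm $O(1)$.* By conformal decomposition, it suffices to check this for a circuit $f$. By Lemma 11, all entries of the $f_i$ are then bounded by 2.

Suppose $f_i\ne0$ uses no proper element. Since $p$ is not a loop and spans neither $q_i$ nor $q_{i+1}$, the vector $f_i$ uses both $q_i$ and $q_{i+1}$. The two triangles at node $i$ then span the same rank-two flat. In a binary matroid this makes them parallel, so node $i$ is a hub. Its neighbors on the path have nonzero vectors and are not hubs, so they use proper elements. Hence only $O(\|f\|_1)$ of the $f_i$ are nonzero, as required.

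*Dropping the last equation of (5).* Let $\bar L_i$ be obtained from $L'_i$ by forgetting $p$. These spaces form a tree of spaces with interfaces $\{q_i\}$. As $p$ is not a loop, its value is a linear function of the other coordinates. For $g$ in the sum of the $\bar L_i$, define the *defect* $d(g)=\sum_ig_i(p)$. The original sum is the subspace where $d=0$.

Run Algorithm 3 on the $\bar L_i$, rooted at node 0, using the generators of the $L'_i$ with $p$ forgotten. For some polynomial rate $\Lambda$, its output $g$ conforms to $f$ and satisfies

$$\Lambda\,\mathbb E[g]=f,\qquad\mathbb E[d(g)]=0.$$

Here $\|g\|_\infty\le1$, since each interface has at most one element. Two runs differ with probability $\delta=O(\lambda)\|f-f'\|_1/\Lambda$.

*The defect is an integer of absolute value at most 3.* We use the following fact. If a non-loop $p$ of a regular space is forgotten, then a circuit of the new space has a preimage of minimal support. Its value at $p$ therefore lies in $\{0,\pm1\}$.

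Algorithm 3 selects a remainder at some node $i$, and possibly a chain of circuits $c_{i+1},\dots,c_j$ at the following nodes. The remainder is a generator output minus at most one circuit, so it contributes at most 2 in absolute value.

The chain is a circuit of the sum of $\bar L_{i+1},\dots,\bar L_m$. Indeed, a vector supported within it lifts to zero beyond node $j$, and to a multiple of $c_l$ at each node $l\le j$. The shared elements force these multiples to be equal.

That sum is obtained from the sum of $L_{i+1},\dots,L_m$ by deleting $r_{i+1}$ and forgetting $p_{i+1}$. The latter sum is regular by Lemma 11, and the value at $p_{i+1}$ is the chain's total contribution to the defect. This contribution therefore lies in $\{0,\pm1\}$, however long the chain is.

*Restoring the equation.* Sample $g$. If $d(g)=0$, output $g$. If $d(g)<0$, output $0$. If $d(g)>0$, draw independent copies $g'$, accepting each with probability $d(g')^-/3$. For the first accepted copy, output

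$$g+\frac{d(g)}{|d(g')|}\,g'.$$

The output has defect zero, conforms to $f$, and has entries bounded by 4. Since $\mathbb E[d^+]=\mathbb E[d^-]$, the second term has expectation $\mathbb E[g\,\mathbf 1_{\{d(g)<0\}}]$. So the output has mean $\mathbb E[g]$.

Finally, $\Pr[d>0]\le\mathbb E[d^-]$, while a copy is accepted with probability $\mathbb E[d^-]/3$. Thus at most 4 samples are drawn in expectation. By Observation 4, two runs differ with probability at most $4\delta$. ◀

▶ **Lemma 15.** *Every regular space with polynomially many coordinates has an $O(\log^5k)$-generator.*

**Proof.** Take the tree with hubs constructed above, and root it. Call the edge from each node to a child with the largest subtree *heavy*, and all other edges *light*. Every path contains $O(\log k)$ light edges.

Traverse each maximal heavy path downward. Contract the longest aligned subpath starting at the current node, keep the next edge, and continue from its lower end. Replacing each contracted path by its sum gives a tree of spaces with the same sum. By Lemmas 8, 10 and 14, its nodes have $O(\log^4k)$-generators. It remains to prove (4) for this tree with $K=O(\log k)$.

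Consider a circuit $c$ and its subtree from Lemma 11. Call a node *idle* if it has degree two in the subtree and $c$ uses none of its proper elements. Every leaf of the subtree uses a proper element. So at most $2\|c\|_1$ of its nodes are not idle.

The two subtree edges at an idle node cannot both be heavy. If they were, then in each original node contracted into it, the lift of $c$ would be a circuit on two interface elements. The contracted path could then be extended by the kept edge below it, contradicting its maximality.

A path with idle interior therefore has $O(\log k)$ edges. Hence the subtree of $c$ has $O(\log k)\|c\|_1$ edges.

By conformal decomposition, $f-f'$ has a lift of total norm $O(\log k)\|f-f'\|_1$. Adding it to the normal lift of $f'$ gives a lift of $f$. Restoring zero medians increases the difference by a factor of at most 4. This proves (4). ◀

**Proof (of Theorem 1).** Remove repeated rows, which leaves $O(k^2)$ rows by Heller's theorem [19]. The space $L=\{(x,Ax):x\in\mathbb R^k\}$ is the kernel of the TU matrix $[A\;{-I}]$. Let $G$ be its generator from Lemma 15, with rate $\Lambda$. For a target $\xi\in X$ in setting (TU), put

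$$z'=z+G\big((\xi-z)/(2k)\big).$$

Conditions (D1) and (D3) hold with $\eta=1/(2k\Lambda)$ and $\lambda=O(\log^5k)$. Each coordinate either stays fixed or moves by one in the direction of its target, which gives (D2). Apply Lemma 6 to $\xi=(x,Ax)$. The floor and ceiling constraints are among the inequalities $s\ge0$ that it preserves. ◀

## 6 A Nearly Tight Rounding for Matroid Intersection

We use two classical facts [20]. First, by Edmonds' theorem, a point in the base polytopes of two matroids is a convex combination of common bases, and such a combination can be found in polynomial time. Second, by Brualdi's lemma, for bases $B,B'$ of one matroid there is a perfect matching between $B\setminus B'$ and $B'\setminus B$ in which every pair $(b,e)$ makes $B-b+e$ a base. We identify sets with their incidence vectors.

**Proof (of Theorem 2).** We construct an $O(r\log k)$-drift in setting (MI). Let $B$ be the current common base and $x$ the target.

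For each matroid $M_i$, consider the pairs $(b,e)$ with $b\in B$, $e\notin B$ and $B-b+e$ a base. Averaging Brualdi's matchings gives nonnegative weights on these pairs, with total $1-x_b$ at each $b$ and $x_e$ at each $e$. Let $\varphi_i(x)$ be the lexicographically smallest such weight vector. We claim that

$$\|\varphi_i(x)-\varphi_i(y)\|_1\le r\|x-y\|_1.\tag{6}$$

Decompose the difference conformally into simple alternating paths and cycles. A cycle could be subtracted from one solution and added to the other. One of them would become lexicographically smaller, so there are no cycles. The paths have total value $\|x-y\|_1/2$ and at most $2r$ edges each. This proves (6).

Direct the pairs of $M_1$ from $b$ to $e$, and those of $M_2$ from $e$ to $b$. The weights now form a circulation on the ground set, with $D=1$.

Let an $(a,b)$-object be a pair $(B_1-B,\,B_2-B)$, where $B_i$ is a base of $M_i$ and $B_1-B_2=\mathbf 1_b-\mathbf 1_a$. An arc of $M_i$ carries the object that performs its exchange in component $i$ only. The weighted sum of the objects on the arcs is $(x-B,\,x-B)$.

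To define the join and rest, write the average of an $(a,v)$-object and a $(v,b)$-object as $(w_1-B,\,w_2-B)$. Then $w_i$ lies in the base polytope of $M_i$, and $w_1-w_2=(\mathbf 1_b-\mathbf 1_a)/2$.

If $a=b$, the join is $0$ and the rest is the sum of the two objects.

If $a\ne b$, add a new element $*$ that is parallel to $b$ in $M_1$ and to $a$ in $M_2$. Give it value $1/2$, and give the other elements the values

$$w_1-\tfrac12\mathbf 1_b=w_2-\tfrac12\mathbf 1_a.$$

These values are nonnegative, and the resulting point lies in both extended base polytopes. By Edmonds' theorem it is the mean of a random common base $C$, which contains $*$ with probability $1/2$.

For the join, draw $C$ conditioned on $*\in C$, and take $B_1=C-*+b$ and $B_2=C-*+a$. For the rest, draw $C$ conditioned on $*\notin C$, and take $(C-B,\,C-B)$. Their expectations add up to twice the average, as required.

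In all cases, the output of Algorithm 2 has the form $2(w-B,\,w-B)$ with $w$ in the common base polytope. Move to a random common base with mean $w$, using a fixed procedure. By Lemma 7 and (6), this satisfies (D1) and (D3) with $\eta=1/(2k)$ and $\lambda=O(r\log k)$. Condition (D2) is automatic.

Lemma 6 gives the disagreement bound. The stretch bound follows because two bases are at distance at most $2r$. ◀

## 7 Matching Lower Bounds

**Proof (of Theorem 3).** The elements are

$$a_1,\dots,a_{n+1},\qquad b_1,\dots,b_n,\qquad s_1,\dots,s_{2\ell},\qquad t_1,\dots,t_{2\ell}.$$

A base of $M_1$ consists of distinct representatives of the sets $\{a_j,b_j,a_{j+1}\}$ for $j\le n$, together with one element of each pair $\{s_{2i-1},s_{2i}\}$ and $\{t_{2i-1},t_{2i}\}$. This is a transversal matroid.

A base of the partition matroid $M_2$ contains:

- one element of each pair $\{s_{2i},s_{2i+1}\}$ and $\{t_{2i},t_{2i+1}\}$, for $1\le i<\ell$;
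- one element of each of $\{a_i:i\text{ odd}\}\cup\{s_1\}$ and $\{a_i:i\text{ even}\}\cup\{s_{2\ell}\}$;
- $n/2$ elements of each of $\{b_j:j\text{ odd}\}\cup\{t_1\}$ and $\{b_j:j\text{ even}\}\cup\{t_{2\ell}\}$.

In a common base, the elements $s_i$ alternate between present and absent, and so do the $t_i$. Hence exactly one element $a_I$ is present and exactly one element $b_J$ is absent. The parity of $I$ determines which alternating set of the $s_i$ is chosen. The parity of $J$ does the same for the $t_i$. The transversal condition says precisely that $I\in\{J,J+1\}$.

Let $x$ be the average of the $n$ common bases with $I=J$. Let $y$ be the average of the $n$ common bases with $I=J+1$. As $n$ is even, $x$ and $y$ differ only at $a_1$ and $a_{n+1}$, by $1/n$ each.

The marginals determine $\mathbb E[I-J]$. So every rounding of $x$ has $I=J$, and every rounding of $y$ has $I=J+1$. The two outputs must differ in the parity of $I$ or of $J$, and thus in at least $2\ell$ coordinates.

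For the TU version, take as rows the parts of $M_2$, the pairs of $M_1$, and the nonempty proper prefixes of $a_1,b_1,a_2,\dots,b_n,a_{n+1}$. These sets form two laminar families, so the matrix is TU [20]. Each column has at most $2n+1$ nonzeros.

Given the equations for the parts and pairs, $I\in\{J,J+1\}$ holds exactly when, for every $j\le n$, the prefixes ending at $a_j$ and at $b_j$ each contain $j-1$ or $j$ chosen elements. Both $x$ and $y$ satisfy these integral bounds. Any rounding that takes each row to its floor or ceiling therefore outputs common bases, and the same argument applies. ◀

These instances force disagreement at least $n/2$ and stretch at least $n\ell$. Taking $\ell=\Theta(k)$, with $n=\Theta(\Delta)$ or $n=\Theta(k)$, gives the last two rows of the table in Section 1. For the first row, take $n=2$ and turn the four prefix constraints into equations using slack variables in $[0,1]$.
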